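\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F(T)}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\vP}{v(\mathrm P)}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Strong duality with almost summable multipliers\\ in infinite convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
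\maketitle

\begin{abstract}
Hantoute, Kruger and L\'opez have shown that, under the Slater condition, a convex program with countably many constraints is in strong duality with two Lagrangian-type problems. The first involves an additional limit function, and the second has multipliers in $\ell^\infty$. For arbitrarily many constraints, we compute the values of both duals and replace the Slater condition by necessary and sufficient conditions. For lower semicontinuous data on a weakly Lindel\"of determined (e.g., separable or reflexive) Banach space, we do the same with any reflexive lattice of multipliers in place of $\ell^\infty$. In this setting, the Slater condition yields a solution of the second dual which lies in every $\ell^p$, $p>1$, and whose partial sums grow as slowly as we wish. We show that this is best possible, and that none of the additional assumptions can be dropped.
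\end{abstract}

\section{Introduction}\label{S1}

This paper is about Lagrangian duality for the problem
\begin{equation}\tag{P}\label{P}
\inf\{f_0(x)\mid f_t(x)\le0\ \ (t\in T)\}.
\end{equation}
Here $X$ is a real Banach space, $T$ is an infinite set not containing $0$, and the functions $f_t:X\to\R\cup\{+\infty\}$ $(t\in T\cup\{0\})$ are proper and convex. The optimal value $\vP$ is assumed finite throughout. We speak of \emph{strong duality} when the value of a dual problem equals $\vP$ and is attained.

With finitely many constraints, strong duality follows from the \emph{Slater condition}
\begin{equation}\label{Sl}
\sup_{t\in T}f_t(x_0)<0\quad\text{for some }x_0\in\dom f_0 .
\end{equation}
With infinitely many, the Haar dual \cite{GobLop}, which allows only finitely many nonzero multipliers, can have a gap despite \eqref{Sl}. Goberna and Volle \cite{GobVol} remove the gap by passing to the single constraint $\sup_tf_t\le0$, and give a limiting formula for the value of the resulting dual.

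Hantoute, Kruger and L\'opez \cite{HKL} keep a multiplier for each constraint and use infinite sums. We write their two duals for an arbitrary $T$. Let $\F$ be the family of finite subsets of $T$, directed by inclusion, and put
\begin{gather*}
\overline{\sum_{t\in T}}\,a_t:=\limsup_{S\in\F}\sum_{t\in S}a_t,\qquad
f_\infty:=\inf_{S\in\F}\sup_{t\in T\setminus S}f_t,\qquad f_t^+:=\max\{f_t,0\},\\
Q:=\bigcap_{t\in T\cup\{0\}}\dom f_t,\qquad Q_\infty:=\Big\{x\in Q\mid \sup_{t\in T}f_t(x)<+\infty\Big\}.
\end{gather*}
Given $S\in\F$, consider the Lagrangians
\begin{align*}
L(x,\la,\la_\infty)&:=f_0(x)+\overline{\sum_{t\in T}}\la_tf_t(x)+\la_\infty f_\infty(x)&&(x\in Q_\infty),\\
L_S(x,\la)&:=f_0(x)+\sum_{t\in S}\la_tf_t(x)+\sum_{t\in T\setminus S}\la_tf_t^+(x)&&(x\in X),
\end{align*}
and, for a space $E\subset\R^T$ with positive cone $E_+$, the dual problems
\begin{gather}
\tag{D}\label{D}
\sup_{\la\in\ell^1_+,\ \la_\infty\ge0}\ \inf_{x\in Q_\infty}L(x,\la,\la_\infty),\\
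\tag{D$_S^E$}\label{DE}
\sup_{\la\in E_+}\ \inf_{x\in Q}L_S(x,\la).
\end{gather}
We use the convention $0\cdot(\pm\infty)=0$. In \cite{HKL}, the restrictions to $Q_\infty$ and $Q$ are imposed implicitly by setting $0\cdot(+\infty)=+\infty$.

The main result of \cite{HKL}, Theorem~3.1 there, concerns $T=\N$, $S=\{1,\ldots,m\}$ and $E=\ell^\infty$. It gives the estimates
\begin{equation}\label{chain}
\lim_{\eps\downarrow0}\inf\{f_0(x)\mid f_t(x)\le\eps\ (t\in T)\}\le v(\mathrm D)\le v(\mathrm D_S^{\ell^\infty})\le\vP
\end{equation}
and, under \eqref{Sl}, strong duality for both duals. The subsequent work of Correa, Hantoute and L\'opez \cite[Lemma~4]{CHL} uses the same classes of multipliers. Thus one either has summable multipliers together with the function $f_\infty$, which is not among the data, or multipliers that are merely bounded. The bounded ones constructed in \cite{HKL} stay away from zero outside $S$.

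The next example suggests that much smaller multipliers may suffice. It is a weighted variant of \cite[Example~1.2]{GobVol} and \cite[Example~1.1]{HKL}; the latter is attributed to Karney.

\begin{example}\label{E1}
Let $w\in\R_+^\N$ have infinitely many positive terms. For $x=(u_1,u_2)\in\R^2$, set
$$f_0(x):=u_2,\qquad f_k(x):=w_k(u_1/k-u_2)\quad(k\in\N).$$
If $u_2<0$, then $f_k(x)\ge w_k|u_2|/2$ for all large $k$. Hence $\vP=0$, and we obtain the first case of the following formula, valid for all $\la\in\R_+^\N$:
\begin{equation}\label{E1-1}
\inf_{x\in\R^2}L_\emptyset(x,\la)=
\begin{cases}0&\text{if }\sum_k\la_kw_k=+\infty,\\ -\infty&\text{otherwise.}\end{cases}
\end{equation}
In the second case, choose $n$ with $\sum_{k>n}\la_kw_k\le1/2$. Then $L_\emptyset((-ns,-s),\la)\le-s/2$ for all $s>0$.

For $w\equiv1$, the Slater condition holds at $(0,1)$. No summable multiplier gives a finite dual value, while every nonsummable one is optimal.
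\end{example}

We prove that, for lower semicontinuous data on a large class of spaces, an arbitrarily slow divergence is always enough. Our results are as follows.
\begin{enumerate}
\item With no additional assumptions and for any $T$, we find both dual values in \eqref{chain} and characterize strong duality for both duals (Theorems~\ref{T1} and~\ref{T2}).
\item Let the data be lower semicontinuous and $X$ be weakly Lindel\"of determined. We find the value of \eqref{DE} and characterize strong duality for every reflexive lattice $E$ (Theorem~\ref{T1}). For $E=\ell^p$, $1<p<\infty$, strong duality holds exactly when \eqref{P} is calm under right-hand side perturbations in $\ell^q$, $1/p+1/q=1$.
\item In the same setting, let \eqref{Sl} hold and $0<\omega_n\to+\infty$. Then there is an optimal multiplier for $L_S$ which lies in $\bigcap_{p>1}\ell^p$ and differs from a summable family by one whose $n$ largest terms add up to at most $\omega_n$, for every $n$ (Theorem~\ref{T3}).
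\end{enumerate}

Part (i) rests on standard tools: the link between calmness and exact penalties \cite{Bur}, the one-parameter perturbation argument also used in \cite{GobVol}, and separation. Parts (ii) and (iii) need more. Separation controls $L_S(x,\la)$ only at the points whose vector of constraint violations lies in the dual of $E$, and a single multiplier has to deal with all the other points at once. We construct it using the modulus of Fuglede \cite{Fug}. The closest earlier work here is that of Ambrosio, Di~Marino and Savar\'e \cite[Theorem~5.1]{ADS}, who show that, for $p>1$, the $p$-modulus of families of finite measures on a Polish space is a Choquet capacity, and deduce a duality formula. We adapt their strategy and give full proofs.

\paragraph{Notation and preliminaries.}
The closed unit ball of $X$ is $\overline{\mathbb B}$. We write $\ell^p$ for $\ell^p(T)$, $e_t$ for the unit vectors, and $\one_A$ for the characteristic function of $A\subset T$. Products and inequalities between families are understood coordinatewise. For $\rho\in\R_+^T$ and $u\in[0,+\infty]^T$, we put $\ang{\rho,u}:=\sum_{t\in T}\rho_tu_t$, the supremum of the finite partial sums.

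A \emph{multiplier space} is a Banach space $E\subset\R^T$ which contains all $e_t$ and is solid: if $\la\in E$ and $|\mu|\le|\la|$, then $\mu\in E$ and $\|\mu\|_E\le\|\la\|_E$. Its coordinate functionals are continuous. For $u\in[-\infty,+\infty]^T$, set
$$\|u\|_{E'}:=\sup\{\ang{\rho,|u|}\mid\rho\in E_+,\ \|\rho\|_E\le1\},$$
and let $E':=\{u\mid\|u\|_{E'}<+\infty\}\subset\R^T$. Thus $(\ell^p)'=\ell^q$ for $1\le p\le\infty$.

If the finitely supported families are dense in $E$, then each element of $E$ has countable support, and $E^*=E'$ isometrically. This applies when $E$ is reflexive. Indeed, the bounded net $(\la\one_S)_{S\in\F}$ then converges to $\la$ weakly, because it does so coordinatewise, and Mazur's theorem gives the density. Consequently,
\begin{equation}\label{bidual}
(E')^*=E\quad\text{if $E$ is reflexive or $E=\ell^\infty$.}
\end{equation}

The space $X$ is \emph{weakly Lindel\"of determined} (WLD) if it contains a set $\Gamma$ with dense linear span such that each $x^*\in X^*$ vanishes at all but countably many points of $\Gamma$. This is one of several equivalent definitions. All weakly compactly generated spaces, in particular all separable and all reflexive ones, are WLD; see \cite[Chapters~5 and~6]{HMVZ}.

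Section~\ref{S2} contains a minimax theorem for infinite sums. The duality theorems are proved in Section~\ref{S3}, and their sharpness is examined in Section~\ref{S4}. Section~\ref{S5} concludes the paper.

\section{Weighted infinite sums}\label{S2}

In this section, $E$ is a reflexive multiplier space, $g_t:X\to[0,+\infty]$ $(t\in T)$ are convex and lower semicontinuous, and $g(x):=(g_t(x))_{t\in T}$. For each $\rho\in\R^T_+$, the function $\ang{\rho,g(\cdot)}$ is convex and lower semicontinuous, being a supremum of such functions.

Call $\rho\in E_+$ \emph{admissible} for a set $A\subset X$ if $\ang{\rho,g(x)}\ge1$ for all $x\in A$. The \emph{modulus} of $A$ is
$$M(A):=\inf\{\|\rho\|_E\mid\rho\text{ is admissible for }A\}\in[0,+\infty].$$
It is nondecreasing in $A$, and $M(\emptyset)=0$. For the $p$-modulus, the next property goes back to Ziemer \cite{Zie}; see also \cite[Proposition~3.2]{ADS}.

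\begin{lemma}\label{Linc}
If $A_1\subset A_2\subset\ldots\subset X$, then $M(\bigcup_nA_n)=\sup_nM(A_n)$.
\end{lemma}

\begin{proof}
Only ``$\le$'' needs a proof. Let $\sup_nM(A_n)<c<+\infty$ and $\eps>0$. Take $\rho^n$ admissible for $A_n$ with $\|\rho^n\|_E\le c$. By reflexivity, this sequence has a weak cluster point $\rho\in E_+$, and $\|\rho\|_E\le c$. By Mazur's theorem, there are $\sigma^n\in\co\{\rho^k\mid k\ge n\}$ with $\|\sigma^n-\rho\|_E\le2^{-n}\eps$. Each $\sigma^n$ is admissible for $A_n$. The family
$$\sigma:=\rho+\sum_{n=1}^\infty|\sigma^n-\rho|\in E_+$$
dominates every $\sigma^n$. Hence it is admissible for $\bigcup_nA_n$, and $\|\sigma\|_E\le c+\eps$.
\end{proof}

Each $g_t$ is the supremum of its continuous affine minorants. Therefore, whenever $\|g(x)\|_{E'}>1$, there are a $\rho\in E_+$, an $S\in\F$ and continuous affine functions $a_t$ $(t\in S)$ such that
\begin{equation}\label{minor}
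\|\rho\|_E\le1,\qquad a_t\le g_t\ \text{on }X\ \ (t\in S),\qquad\sum_{t\in S}\rho_ta_t(x)>1.
\end{equation}

\begin{lemma}\label{Lcomp}
Let $K\subset X$ be nonempty, compact and convex, and $\|g(x)\|_{E'}>1$ for all $x\in K$. Then there is a $\rho\in E_+$ with $\|\rho\|_E\le1$ such that $\ang{\rho,g(x)}>1$ for all $x\in K$.
\end{lemma}

\begin{proof}
By \eqref{minor} and compactness, there are $\rho^1,\ldots,\rho^n\in E_+$ of norm at most $1$ and continuous affine functions $b_i\le\ang{\rho^i,g(\cdot)}$ such that $\max_ib_i>1$ on $K$. The compact convex set $\{(b_1(x),\ldots,b_n(x))\mid x\in K\}$ does not meet $(-\infty,1]^n$. Strict separation gives $\theta_i\ge0$ with $\sum_i\theta_i=1$ and $\sum_i\theta_ib_i>1$ on $K$. Take $\rho:=\sum_i\theta_i\rho^i$.
\end{proof}

The next theorem removes compactness. The usual minimax theorems do not apply to it: although $\rho$ runs over a weakly compact set, the function $\rho\mapsto\ang{\rho,g(x)}$ need not be upper semicontinuous.

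\begin{theorem}\label{Tmm}
Let $X$ be WLD, and $C\subset X$ be nonempty, closed and convex. Then
$$\sup_{\rho\in E_+,\ \|\rho\|_E\le1}\ \inf_{x\in C}\ \sum_{t\in T}\rho_tg_t(x)=\inf_{x\in C}\|g(x)\|_{E'}.$$
\end{theorem}

\begin{proof}
The inequality ``$\le$'' is clear. For the converse, divide $g$ by any positive number smaller than the right-hand side. It then suffices to assume that $\|g(x)\|_{E'}>1$ for all $x\in C$ and to prove that $M(C)\le1$.

\emph{Step 1: $X$ is separable.} We argue as in the proof of Choquet's capacitability theorem \cite{Cho}. Suppose that $M(C)>1$. Let $(y_n)$ be dense in $X$, and $W_n:=\co\{y_1,\ldots,y_n\}$. For each $j$, the closed convex sets $W_n+2^{-j}\overline{\mathbb B}$ increase to $X$ as $n\to\infty$. Starting with $C_0:=C$ and using Lemma~\ref{Linc}, we choose $n_1,n_2,\ldots$ so that the closed convex sets
$$C_j:=C_{j-1}\cap(W_{n_j}+2^{-j}\overline{\mathbb B})$$
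satisfy $M(C_j)>1$. In particular, they are nonempty.

The set $K:=\bigcap_jC_j$ is closed, convex and totally bounded, hence compact. Any sequence with $x_j\in C_j$ for all $j$ is also totally bounded, since, for each $i$, all but finitely many of its terms are within $2^{-i}$ of the compact set $W_{n_i}$. So it has a subsequence converging to a point of $K$. Thus $K\ne\emptyset$.

Let $\rho$ be given by Lemma~\ref{Lcomp}. As $\|\rho\|_E\le1<M(C_j)$, there are $x_j\in C_j$ with $\ang{\rho,g(x_j)}<1$. By lower semicontinuity, a cluster point $x\in K$ of $(x_j)$ satisfies $\ang{\rho,g(x)}\le1$. This contradicts the choice of $\rho$.

\emph{Step 2: $X$ is WLD.} We use the standard construction of projections in such spaces (cf.\ \cite{HMVZ}). Call an open ball $U\subset X$ \emph{good} if at least one of the following holds:
\begin{itemize}
\item[(a)] there is a continuous affine function $a$ with $a\le0$ on $C$ and $a>0$ on $U$;
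\item[(b)] there are $\rho$, $S$ and $a_t$ $(t\in S)$ satisfying \eqref{minor} for all $x\in U$.
\end{itemize}
Every $x\in X$ is the centre of a good ball: use separation if $x\notin C$, and \eqref{minor} if $x\in C$. An open ball contained in a good ball is good. To each good ball, we attach one fixed choice of objects as in (a) or as in (b). For each $y\in X$, we also fix a $z_y\in X^*$ with $\|z_y\|\le1$ and $z_y(y)=\|y\|$.

Let $\Gamma$ be as in the definition of a WLD space, and $\Gamma_1:=\emptyset$. Given a countable set $\Gamma_n\subset\Gamma$, let $Y_n$ be its rational linear span, and $\mathcal U_n$ be the family of good balls with centre in $Y_n$ and rational radius. Let $Z_n\subset X^*$ consist of all $z_y$ $(y\in Y_n)$ and the linear parts of all affine functions attached to balls in $\mathcal U_n$. Then $Z_n$ is countable, and so is
$$\Gamma_{n+1}:=\Gamma_n\cup\{\gamma\in\Gamma\mid z(\gamma)\ne0\text{ for some }z\in Z_n\}.$$
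Put $\mathcal U:=\bigcup_n\mathcal U_n$ and $Z:=\bigcup_nZ_n$. Let $Y$ be the closure of $\bigcup_nY_n$, which is a separable subspace, and $N$ be the linear span of $\Gamma\setminus\bigcup_n\Gamma_n$.

Every $z\in Z$ vanishes on $N$. Hence $\|y\|=z_y(y+y')\le\|y+y'\|$ for all $y\in\bigcup_nY_n$ and $y'\in N$. By continuity, $\|y\|\le\|y+y'\|$ for all $y\in Y$ and $y'\in N$. Since $Y+N$ is dense in $X$, the mapping $y+y'\mapsto y$ extends to a bounded linear operator $\Pi:X\to Y$, and $z\circ\Pi=z$ for all $z\in Z$.

Let $\tilde C$ be the set of $y\in Y$ such that $a(y)\le0$ for all functions $a$ of type (a) attached to balls in $\mathcal U$. For $t\in T$, let $\tilde g_t:Y\to[0,+\infty]$ be the supremum of $0$ and all functions $a_t$ of type (b) with this index attached to balls in $\mathcal U$. Then $\tilde C$ is closed and convex, and $\tilde g_t$ is convex and lower semicontinuous. None of these affine functions changes when composed with $\Pi$, so
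\begin{equation}\label{proj}
\Pi(C)\subset\tilde C\qquad\text{and}\qquad\tilde g_t(\Pi x)\le g_t(x)\quad(x\in X,\ t\in T).
\end{equation}
Each $y\in\tilde C$ is the centre of a good ball, and hence, by the density of $\bigcup_nY_n$ in $Y$, belongs to some $U\in\mathcal U$. By the definition of $\tilde C$, the objects attached to $U$ are of type (b). Therefore $\|\tilde g(y)\|_{E'}>1$.

By Step~1, for each $\eps>0$ there is a $\rho\in E_+$ with $\|\rho\|_E\le1+\eps$ and $\ang{\rho,\tilde g(\cdot)}\ge1$ on $\tilde C$. By \eqref{proj}, $\rho$ is admissible for $C$. Thus $M(C)\le1$.
\end{proof}

\begin{corollary}\label{Cdiv}
Let $X$ be WLD, and $A\subset X$ be a countable union of closed convex sets. If $\|g(x)\|_{E'}=+\infty$ for all $x\in A$, then there is a $\rho\in E_+$ with $\|\rho\|_E\le1$ such that $\ang{\rho,g(x)}=+\infty$ for all $x\in A$.
\end{corollary}

\begin{proof}
We may assume that $A\ne\emptyset$. Write $A=\bigcup_nA_n$, where the sets $A_n$ are nonempty, closed and convex, and each of them is listed infinitely often. Theorem~\ref{Tmm} gives $\rho^n\in E_+$ with $\|\rho^n\|_E\le1$ and $\ang{\rho^n,g(\cdot)}\ge2^n$ on $A_n$. Take $\rho:=\sum_{n=1}^\infty2^{-n}\rho^n$.
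\end{proof}

\section{Duality theorems}\label{S3}

We return to problem \eqref{P} and write $f(x):=(f_t(x))_{t\in T}$ and $f^+(x):=(f_t^+(x))_{t\in T}$. Given a multiplier space $E$, we measure infeasibility by
$$r_E(x):=\|f^+(x)\|_{E'}\qquad(x\in X).$$
This function is convex and vanishes exactly at the feasible points. If $r_E(x)<+\infty$, then $f_t(x)$ is finite for all $t\in T$. For $\eps>0$ and $c>0$, define
$$v_E(\eps):=\inf_{r_E(x)\le\eps}f_0(x),\qquad
\kappa_E:=\sup_{\eps>0}\frac{\vP-v_E(\eps)}{\eps},\qquad
\pi_E(c):=\inf_X(f_0+c\,r_E).$$
The condition $\kappa_E<+\infty$ means that \eqref{P} is \emph{calm} under right-hand side perturbations in $E'$. Note that $r_{\ell^1}=\sup_{t\in T}f_t^+$, so the first term in \eqref{chain} is $\lim_{\eps\downarrow0}v_{\ell^1}(\eps)$.

The next two lemmas hold for every multiplier space $E$.

\begin{lemma}\label{Lpen}
\begin{enumerate}
\item $\sup_{c>0}\pi_E(c)=\lim_{\eps\downarrow0}v_E(\eps)$.
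\item For $c>0$, we have $\pi_E(c)\le\vP$, with equality if and only if $c\ge\kappa_E$.
\item If \eqref{Sl} holds and $\sigma:=-\sup_{t\in T}f_t(x_0)$, then $\kappa_{\ell^1}\le(f_0(x_0)-\vP)/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly, $\pi_E(c)\le\vP$ and $\pi_E(c)\le v_E(\eps)+c\eps$. This gives ``$\le$'' in (i) and the ``only if'' part of (ii). If $c\ge\kappa_E$ and $0<r_E(x)<+\infty$, then $f_0(x)\ge v_E(r_E(x))\ge\vP-c\,r_E(x)$. This completes (ii).

For ``$\ge$'' in (i), fix a feasible $\bar x\in\dom f_0$, an $\eps>0$ with $v_E(\eps)>-\infty$, and a number $c>(f_0(\bar x)-v_E(\eps))/\eps\ge0$. We claim that $f_0(x)+c\,r_E(x)\ge v_E(\eps)$ for all $x$. Only the case $\eps<r_E(x)<+\infty$ is not obvious. With $\theta:=\eps/r_E(x)$, we have $r_E(\theta x+(1-\theta)\bar x)\le\eps$, and so
$$0\le\theta(f_0(x)-v_E(\eps))+(1-\theta)(f_0(\bar x)-v_E(\eps))\le\theta(f_0(x)-v_E(\eps))+c\eps.$$
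Division by $\theta$ proves the claim.

For (iii), let $r_{\ell^1}(x)\le\eps$. The point $(\sigma x+\eps x_0)/(\sigma+\eps)$ is feasible, so $\sigma f_0(x)+\eps f_0(x_0)\ge(\sigma+\eps)\vP$. Hence $\vP-v_{\ell^1}(\eps)\le\eps(f_0(x_0)-\vP)/\sigma$.
\end{proof}

\begin{lemma}\label{Lsep}
Let $c>0$ and $\pi_E(c)>-\infty$. Then there is a positive functional $\Lambda\in(E')^*$ with $\|\Lambda\|\le c$ such that
\begin{equation}\label{sep}
f_0(x)+\Lambda(u)\ge\pi_E(c)\quad\text{whenever }x\in X,\ u\in E'\text{ and }f(x)\le u.
\end{equation}
\end{lemma}

\begin{proof}
Consider the following nonempty convex subsets of $E'\times\R$:
$$A:=\{(u,s)\mid f(x)\le u,\ f_0(x)\le s\text{ for some }x\},\qquad U:=\{(u,s)\mid s+c\|u\|_{E'}<\pi_E(c)\}.$$
They are disjoint, because $f(x)\le u$ implies $r_E(x)\le\|u\|_{E'}$, and $U$ is open. So there are a nonzero $(\Lambda,\beta)\in(E')^*\times\R$ and a $\gamma\in\R$ such that $\Lambda(u)+\beta s$ is at most $\gamma$ on $U$ and at least $\gamma$ on $A$.

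Letting $s\to-\infty$ in $U$ gives $\beta\ge0$. If $\beta=0$, then $\Lambda$ is bounded above on $E'$, and so $\Lambda=0$, which is excluded. We may thus take $\beta=1$. Then $\Lambda(u)+\pi_E(c)-c\|u\|_{E'}\le\gamma$ for all $u\in E'$. Hence $\|\Lambda\|\le c$ and $\gamma\ge\pi_E(c)$, which gives \eqref{sep}. Finally, $\Lambda$ is positive since $A+(E'_+\times\{0\})\subset A$.
\end{proof}

We now introduce the assumption under which \eqref{DE} is studied:
\begin{itemize}
\item[(H)] \emph{either $E=\ell^\infty$; or $E$ is a reflexive multiplier space, $X$ is WLD, and all $f_t$ $(t\in T\cup\{0\})$ are lower semicontinuous.}
\end{itemize}
The next proposition extends a lower bound for the Lagrangian from $\dom r_E$ to all of $Q$, at the cost of an arbitrarily small change of the multiplier.

\begin{proposition}\label{Pext}
Assume {\rm(H)}. Let $\la\in E_+$ and $\alpha\in\R$, and suppose that
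\begin{equation}\label{lb}
L_S(x,\la)\ge\alpha\quad\text{for all }S\in\F
\end{equation}
whenever $r_E(x)<+\infty$. Then there is a $\rho\in E_+$ with $\|\rho\|_E\le1$ such that \eqref{lb} holds whenever $\ang{\rho,f^+(x)}<+\infty$. Moreover,
\begin{equation}\label{lb2}
\inf_{x\in Q}L_S(x,\la+\delta\rho\one_{T\setminus S})\ge\alpha\quad\text{for all }S\in\F\text{ and }\delta>0.
\end{equation}
\end{proposition}

\begin{proof}
If $E=\ell^\infty$, then $r_E=\sum_{t\in T}f_t^+$, and the first assertion holds with $\rho:=\one_T$.

Let $E$ be reflexive. The function $L_S(\cdot,\la)$ depends on $S$ only through the intersection of $S$ with the countable support of $\la$. So there are countably many such functions, and each is convex and lower semicontinuous on $X$. The set of points where \eqref{lb} fails is
$$A:=\bigcup_{S\in\F}\ \bigcup_{n\in\N}\{x\in X\mid L_S(x,\la)\le\alpha-1/n\}.$$
It is therefore a countable union of closed convex sets, and $r_E=+\infty$ on $A$ by assumption. Corollary~\ref{Cdiv} with $g_t:=f_t^+$ gives the required $\rho$.

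To prove \eqref{lb2}, let $x\in Q$. Then $L_S(x,\la)>-\infty$ and
$$L_S(x,\la+\delta\rho\one_{T\setminus S})=L_S(x,\la)+\delta\sum_{t\in T\setminus S}\rho_tf_t^+(x).$$
If the last sum is infinite, there is nothing to prove. Otherwise $\ang{\rho,f^+(x)}<+\infty$, since $x\in Q$, and \eqref{lb} applies.
\end{proof}

We can now describe the duality between \eqref{P} and \eqref{DE} without any constraint qualification.

\begin{theorem}\label{T1}
Assume {\rm(H)}, and let $S\in\F$. Then
\begin{equation}\label{val}
v(\mathrm D_S^E)=\lim_{\eps\downarrow0}\ \inf\{f_0(x)\mid\|f^+(x)\|_{E'}\le\eps\}.
\end{equation}
Strong duality holds for \eqref{DE} if and only if $\kappa_E<+\infty$. In that case, $\kappa_E$ is the infimum of the norms of the solutions of \eqref{DE}.
\end{theorem}

\begin{proof}
Put $d(\la):=\inf_QL_S(\cdot,\la)$. If $\la\in E_+$ and $c>\|\la\|_E$, then $L_S(\cdot,\la)\le f_0+c\,r_E$, and the right-hand side equals $+\infty$ outside $Q$. Hence
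\begin{equation}\label{up}
d(\la)\le\pi_E(c)\quad\text{whenever }c>\|\la\|_E.
\end{equation}

Conversely, let $c>0$ and $\pi_E(c)>-\infty$. By \eqref{bidual}, the functional in Lemma~\ref{Lsep} is represented by some $\la\in E_+$ with $\|\la\|_E\le c$. Let $r_E(x)<+\infty$ and $S'\in\F$. The family $u:=f(x)\one_{S'}+f^+(x)\one_{T\setminus S'}$ belongs to $E'$ and dominates $f(x)$, so \eqref{sep} gives $L_{S'}(x,\la)\ge\pi_E(c)$. By Proposition~\ref{Pext}, for every $\delta>0$ there is a $\hat\la\in E_+$ such that
\begin{equation}\label{down}
\|\hat\la\|_E\le c+\delta\quad\text{and}\quad d(\hat\la)\ge\pi_E(c).
\end{equation}

By \eqref{up} and \eqref{down}, $v(\mathrm D_S^E)=\sup_{c>0}\pi_E(c)$, and \eqref{val} follows from Lemma~\ref{Lpen}(i). If $d(\la)=\vP$, then \eqref{up} and Lemma~\ref{Lpen}(ii) give $\kappa_E\le\|\la\|_E$. If $\kappa_E<c<+\infty$, then $\pi_E(c)=\vP$, and \eqref{down} gives a dual solution with value $\vP$ and norm at most $c+\delta$.
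\end{proof}

The corresponding result for \eqref{D} needs no assumption on $X$ and no semicontinuity. As in \cite{HKL}, the multiplier $\la_\infty$ is the mass of the singular part of a functional on $\ell^\infty$.

\begin{theorem}\label{T2}
We have $v(\mathrm D)=\lim_{\eps\downarrow0}v_{\ell^1}(\eps)$. Strong duality holds for \eqref{D} if and only if $\kappa_{\ell^1}<+\infty$.
\end{theorem}

\begin{proof}
Put $d(\la,\la_\infty):=\inf_{Q_\infty}L(\cdot,\la,\la_\infty)$. If $c>\|\la\|_1+\la_\infty$, then $L(\cdot,\la,\la_\infty)\le f_0+c\,r_{\ell^1}$ on $Q_\infty=\dom(f_0+c\,r_{\ell^1})$. Hence $d(\la,\la_\infty)\le\pi_{\ell^1}(c)$. In view of Lemma~\ref{Lpen}, it remains to show that, for each $c>0$ with $\alpha:=\pi_{\ell^1}(c)>-\infty$, some pair satisfies $d(\la,\la_\infty)\ge\alpha$.

Take $\Lambda\in(\ell^\infty)^*$ from Lemma~\ref{Lsep}, and set $\la_t:=\Lambda(e_t)$ and $\la_\infty:=\Lambda(\one_T)-\sum_{t\in T}\la_t$. By positivity, $\la\in\ell^1_+$ and $\la_\infty\ge0$. Let $x\in Q_\infty$, and let $b>f_\infty(x)$ be a real number. For all sufficiently large $S\in\F$, the bounded family $f(x)\one_S+b\one_{T\setminus S}$ dominates $f(x)$. By \eqref{sep},
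$$\alpha\le f_0(x)+\sum_{t\in S}\la_tf_t(x)+b\Big(\la_\infty+\sum_{t\in T\setminus S}\la_t\Big).$$
Taking the upper limit in $S$, and then letting $b\downarrow f_\infty(x)$, we obtain $\alpha\le L(x,\la,\la_\infty)$.
\end{proof}

\begin{remark}
The functions $r_{\ell^p}$ are nondecreasing in $p\in[1,\infty]$. Hence $v_{\ell^p}(\eps)$ is nondecreasing and $\kappa_{\ell^p}$ is nonincreasing in $p$. By Lemma~\ref{Lpen}(iii), the Slater condition makes all $\kappa_{\ell^p}$ finite. Thus Theorem~\ref{T1} with $E=\ell^\infty$ and Theorem~\ref{T2} contain \eqref{chain} and the strong duality assertions of \cite[Theorem~3.1]{HKL}. They also show that the first inequality in \eqref{chain} is always an equality, and that $v(\mathrm D_S^{\ell^\infty})$ does not depend on $S$.
\end{remark}

In \cite{HKL}, a solution $(\la,\la_\infty)$ of \eqref{D} is turned into a solution of the second dual by adding a positive constant to all $\la_t$ with $t\notin S$. The next theorem replaces this constant by a family as close to being summable as we wish.

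\begin{theorem}\label{T3}
Let $X$ be WLD and all $f_t$ $(t\in T\cup\{0\})$ be lower semicontinuous. Suppose that the Slater condition \eqref{Sl} holds or, more generally, that $\kappa_{\ell^1}<+\infty$. Let $(\la,\la_\infty)$ be any solution of \eqref{D}, and $(\omega_n)$ be any sequence of positive numbers tending to $+\infty$. Then there is a $\rho\in\bigcap_{p>1}\ell^p_+$ with the following properties.
\begin{enumerate}
\item $\sum_{t\in S}\rho_t\le\omega_{|S|}$ for every nonempty $S\in\F$.
\item For all $S\in\F$ and $\delta>0$, the multiplier $\hat\la:=\la+\delta\rho\one_{T\setminus S}$ satisfies $\inf_QL_S(\cdot,\hat\la)=\vP$. In particular, it solves $(\mathrm D_S^{\ell^p})$ for all $p\in(1,\infty]$ simultaneously.
\item It holds that
\begin{equation}\label{plain}
\vP=\inf\Big\{f_0(x)+\overline{\sum_{t\in T}}\la_tf_t(x)\ \Big|\ x\in Q,\ \sum_{t\in T}\rho_tf_t^+(x)<+\infty\Big\}.
\end{equation}
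\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\omega_n$ by $\min\{\omega_n,\log(1+n)\}$, we may assume that $\omega_n\le\log(1+n)$. We build a reflexive multiplier space only slightly larger than $\ell^1$, in the spirit of the interpolation construction of Davis, Figiel, Johnson and Pe{\l}czy\'nski \cite{DFJP}.

Choose positive integers $N_1<N_2<\ldots$ such that $\omega_n\ge2^j$ for all $n>N_j$. For $\mu\in\ell^2$, set
$$\|\mu\|_{(j)}:=\max\Big\{\|\mu\|_2,\ \sup_{|S|\le N_j}\sum_{t\in S}|\mu_t|\Big\},\qquad
\|\mu\|_E:=\Big(\sum_{j=1}^\infty4^{-j}\|\mu\|_{(j)}^2\Big)^{1/2},$$
and let $E:=\{\mu\in\ell^2\mid\|\mu\|_E<+\infty\}$. We have
$$\|\mu\|_2\le\|\mu\|_{(j)}\le\min\big\{N_j^{1/2}\|\mu\|_2,\ \|\mu\|_1\big\}.$$
So each space $(\ell^2,\|\cdot\|_{(j)})$ is reflexive, and $\mu\mapsto(2^{-j}\mu)_j$ maps $E$ isometrically onto a closed subspace of their $\ell^2$-sum. Hence $E$ is a reflexive multiplier space. It contains $\ell^1$, and thus $\la\in E_+$.

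For a nonempty $S\in\F$, we have $\|\one_S\|_{(j)}/|S|=\max\{|S|^{-1/2},\min\{1,N_j/|S|\}\}$. By dominated convergence, $\|\one_S\|_E/|S|\to0$ as $|S|\to\infty$. If $f_t(x)\ge\eta>0$ for all $t\in S$, then $r_E(x)\ge\eta|S|/\|\one_S\|_E$. Therefore, if $r_E(x)<+\infty$, then for each $\eta>0$ only finitely many $t$ satisfy $f_t(x)\ge\eta$. It follows that
\begin{equation}\label{tail}
x\in\dom f_0,\ \ r_E(x)<+\infty\quad\Longrightarrow\quad x\in Q_\infty,\ \ f_\infty(x)\le0.
\end{equation}

Next, for $x\in Q$ and $S\in\F$, the supremum of $f_0(x)+\sum_{t\in S'}\la_tf_t(x)$ over all finite $S'\supset S$ equals $L_S(x,\la)$. Hence
\begin{equation}\label{infS}
f_0(x)+\overline{\sum_{t\in T}}\la_tf_t(x)=\inf_{S\in\F}L_S(x,\la)\qquad(x\in Q).
\end{equation}
By \eqref{tail}, \eqref{infS} and Theorem~\ref{T2},
$$L_S(x,\la)\ge L(x,\la,\la_\infty)\ge\vP$$
for all $S\in\F$ and all $x\in\dom f_0$ with $r_E(x)<+\infty$. Outside $\dom f_0$, we have $L_S(\cdot,\la)=+\infty$. So Proposition~\ref{Pext} applies with $\alpha:=\vP$ and gives a $\rho\in E_+$ with $\|\rho\|_E\le1$.

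The inequality ``$\ge$'' in (ii) is \eqref{lb2}. By \eqref{lb} and \eqref{infS}, the infimum in \eqref{plain} is at least $\vP$. In both cases, the opposite inequality follows by restricting the infimum to the feasible points in $\dom f_0$. Both equalities remain true when $\rho$ is multiplied by a positive number.

Let $S\in\F$ be nonempty, and $j$ be the least index with $|S|\le N_j$. Then $\sum_{t\in S}\rho_t\le\|\rho\|_{(j)}\le2^j$. If $j\ge2$, then $|S|>N_{j-1}$, and so $2^j\le2\omega_{|S|}$. Thus $\sum_{t\in S}\rho_t\le2\max\{1,\omega_{|S|}\}$ in all cases. Multiplying $\rho$ by $\frac12\min\{1,\min_n\omega_n\}$, we obtain (i).

Finally, since $\rho\in\ell^2$, its nonzero terms can be arranged in nonincreasing order. By (i), the $n$th of them is at most $\log(1+n)/n$. Hence $\rho\in\ell^p$ for all $p>1$.
\end{proof}

The function minimized in \eqref{plain} is the ordinary Lagrangian with summable multipliers. This leads to optimality conditions that do not involve $f_\infty$.

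\begin{corollary}
In the setting of Theorem~\ref{T3}, a feasible point $\bar x\in\dom f_0$ solves \eqref{P} if and only if it attains the infimum in \eqref{plain} and $\la_tf_t(\bar x)=0$ for all $t\in T$.
\end{corollary}

\begin{proof}
The point $\bar x$ satisfies the constraints in \eqref{plain}, and all terms $\la_tf_t(\bar x)$ are nonpositive. Hence $\vP\le f_0(\bar x)+\overline\sum_{t\in T}\la_tf_t(\bar x)\le f_0(\bar x)$. The point is optimal exactly when both inequalities are equalities.
\end{proof}

\section{Sharpness of the results}\label{S4}

Since $L_S\le L_\emptyset$, Example~\ref{E1} with $w\equiv1$ shows that Theorem~\ref{T3} fails for bounded sequences $(\omega_n)$, and that $p=1$ cannot be included. Without the Slater condition, every $p_0\in(1,\infty]$ can be the threshold for strong duality.

\begin{example}
Let $p_0\in(1,\infty]$, and take $w_k:=k^{-1+1/p_0}$ in Example~\ref{E1}. Then $f_\infty\equiv0$, so \eqref{Sl} fails, and $v(\mathrm D)=-\infty$ by \eqref{E1-1}. If $p<p_0$, then $w\in(\ell^p)'$, and \eqref{E1-1} gives $v(\mathrm D_S^{\ell^p})=-\infty$. On the other hand, $\la_k:=k^{-1/p_0}/\log(1+k)$ defines an element of $\ell^{p_0}$ with $\sum_k\la_kw_k=+\infty$. So for $p\ge p_0$, strong duality holds for $(\mathrm D_\emptyset^{\ell^p})$ and, by Theorem~\ref{T1}, for all $(\mathrm D_S^{\ell^p})$.
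\end{example}

We next examine the three requirements in the second part of (H), beginning with reflexivity.

\begin{proposition}\label{Prefl}
Let $T=\N$, and $E$ be a nonreflexive multiplier space in which the finitely supported sequences are dense. Then there is a problem \eqref{P} with continuous linear data on $\R^2$ or $\ell^1$ such that $\vP=0$ and $\kappa_E\le1$, but $v(\mathrm D_S^E)=-\infty$ for all $S\in\F$.
\end{proposition}

\begin{proof}
The unit vectors form a Schauder basis of $E$, and $E^*=E'$. By James's theorem \cite{Jam}, a Banach space with a Schauder basis is reflexive if and only if the basis is shrinking and boundedly complete. By Lemma~\ref{Lpen}(ii), it suffices to construct a problem with $\vP=0$, $f_0+r_E\ge0$ and $v(\mathrm D_\emptyset^E)=-\infty$.

Suppose that the basis is not shrinking. Then there is a $w\in E'$ whose tails do not tend to zero in norm. Passing to a multiple of $|w|$, we may assume that $w\ge0$ and $\|w\one_{\{k\ge n\}}\|_{E'}\ge2$ for all $n$. Consider Example~\ref{E1} with this $w$. If $u_2<0$, then $f_k(x)\ge w_k|u_2|/2$ for all large $k$, and so $r_E(x)\ge|u_2|$. Hence $f_0+r_E\ge0$. Since $\ang{\la,w}<+\infty$ for all $\la\in E_+$, formula \eqref{E1-1} gives $v(\mathrm D_\emptyset^E)=-\infty$.

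Suppose that the basis is not boundedly complete. Then there is a $\mu\in\R_+^\N\setminus E$ with $\|\mu\one_{\{k\le n\}}\|_E\le1$ for all $n$. On $X:=\ell^1$, set $f_k(x):=x_k/(1+\mu_k)$ and $f_0:=-\sum_{k\in\N}\mu_kf_k$. Then $\vP=0$ and $-f_0\le\sum_{k\in\N}\mu_kf_k^+\le r_E$. If $\la\in E_+$, then $\la_k<\mu_k$ for some $k$, because $E$ is solid. Consequently, $L_\emptyset(se_k,\la)=s(\la_k-\mu_k)/(1+\mu_k)\to-\infty$ as $s\to+\infty$.
\end{proof}

A \emph{Markushevich basis} of $X$ is a biorthogonal system $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma}$ in $X\times X^*$ such that the vectors $x_\gamma$ span a dense subspace and the functionals $x_\gamma^*$ separate points. The next statement parallels the characterization of WLD spaces by Markushevich bases and Corson's property (C); see \cite[Chapter~5]{HMVZ}.

\begin{proposition}\label{Pwld}
Let $X\ne\{0\}$ have a Markushevich basis, and $1<p<\infty$. The following are equivalent:
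\begin{enumerate}
\item $X$ is WLD;
\item strong duality holds for $(\mathrm D_\emptyset^{\ell^p})$ whenever \eqref{P} is a problem on $X$, with any index set, which has lower semicontinuous data and a finite value and satisfies \eqref{Sl}.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{T3} shows that (i) implies (ii). Assume (ii), and let $x^*\in X^*$. Set $T:=\Gamma\times\mathbb Z$, $f_0:=x^*$ and $f_{(\gamma,n)}:=nx_\gamma^*-1$. The only feasible point is $0$, and \eqref{Sl} holds there. So $L_\emptyset(\cdot,\la)\ge0$ for some $\la\in\ell^p_+$. The support of $\la$ is contained in $\Gamma_0\times\mathbb Z$ for a countable set $\Gamma_0$. If $\gamma\notin\Gamma_0$, then $0\le L_\emptyset(sx_\gamma,\la)=s\,x^*(x_\gamma)$ for all $s\in\R$, and so $x^*(x_\gamma)=0$. Hence $X$ is WLD.
\end{proof}

The last example shows that, even for countably many constraints, $\ell^\infty$ cannot be replaced by $c_0$ if either the assumption on $X$ or lower semicontinuity is dropped.

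\begin{example}\label{Ebad}
Let $\Gamma$ be the set of all unbounded real sequences $\gamma$ with $0\le\gamma_k\le k$ $(k\in\N)$. On $X:=\ell^1(\Gamma)$, consider the continuous convex functions
$$f_0(x):=-\sum_{\gamma\in\Gamma}x_\gamma,\qquad f_k(x):=\sum_{\gamma\in\Gamma}\gamma_k|x_\gamma|-1\quad(k\in\N).$$
If $x\ne0$, then $\sup_{k\in\N}f_k(x)=+\infty$. Thus $\vP=0$, and \eqref{Sl} holds at $0$.

Let $\la\in\R_+^\N$ and $\liminf_k\la_k=0$. Choose $k_1<k_2<\ldots$ with $j\la_{k_j}\le2^{-j-1}$. Set $\gamma_{k_j}:=j$, and $\gamma_k:=0$ for all other $k$. Then $\gamma\in\Gamma$ and, for all $S\in\F$ and $s>0$,
$$L_S(se_\gamma,\la)\le-s+s\sum_{k\in\N}\la_k\gamma_k\le-s/2.$$
So every multiplier with a finite dual value satisfies $\liminf_k\la_k>0$.

The spaces $\ell^1(\Gamma)$ and $\ell^2(\N)$ both have algebraic dimension $2^{\aleph_0}$. Composing the data with a linear bijection between them gives a problem with the same properties on $\ell^2(\N)$, whose data are finite and convex but not all lower semicontinuous.
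\end{example}

\section{Conclusions}\label{S5}

We have determined the values of the two dual problems of \cite{HKL} for arbitrary index sets, and have characterized strong duality for them by calmness conditions. For lower semicontinuous data on a WLD space, the same description holds with any reflexive multiplier space in place of $\ell^\infty$. In this setting, the Slater condition gives optimal multipliers whose sums diverge, if at all, as slowly as we wish.

Reflexivity is the exact requirement among sequence lattices in which the unit vectors form a basis (Proposition~\ref{Prefl}). The WLD property is the exact requirement among spaces with a Markushevich basis (Proposition~\ref{Pwld}). We have not determined for which spaces without such a basis Theorem~\ref{T3} remains true.

\begin{thebibliography}{99}
\bibitem{ADS} Ambrosio, L., Di Marino, S., Savar\'e, G.: On the duality between $p$-modulus and probability measures. J. Eur. Math. Soc. \textbf{17}, 1817--1853 (2015). arXiv:1311.1381
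\bibitem{Bur} Burke, J.V.: Calmness and exact penalization. SIAM J. Control Optim. \textbf{29}, 493--497 (1991)
\bibitem{Cho} Choquet, G.: Theory of capacities. Ann. Inst. Fourier \textbf{5}, 131--295 (1954)
\bibitem{CHL} Correa, R., Hantoute, A., L\'opez, M.A.: Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026)
\bibitem{DFJP} Davis, W.J., Figiel, T., Johnson, W.B., Pe{\l}czy\'nski, A.: Factoring weakly compact operators. J. Funct. Anal. \textbf{17}, 311--327 (1974)
\bibitem{Fug} Fuglede, B.: Extremal length and functional completion. Acta Math. \textbf{98}, 171--219 (1957)
\bibitem{GobLop} Goberna, M.A., L\'opez, M.A.: Linear Semi-Infinite Optimization. Wiley, Chichester (1998)
\bibitem{GobVol} Goberna, M.A., Volle, M.: Duality for convex infinite optimization on linear spaces. Optim. Lett. \textbf{16}, 2501--2510 (2022). arXiv:2106.14573
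\bibitem{HMVZ} H\'ajek, P., Montesinos, V., Vanderwerff, J., Zizler, V.: Biorthogonal Systems in Banach Spaces. Springer, New York (2008)
\bibitem{HKL} Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
\bibitem{Jam} James, R.C.: Bases and reflexivity of Banach spaces. Ann. of Math. \textbf{52}, 518--527 (1950)
\bibitem{Zie} Ziemer, W.P.: Extremal length and $p$-capacity. Michigan Math. J. \textbf{16}, 43--51 (1969)
\end{thebibliography}

\end{document}
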